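# Width-Free Generalization Bounds for Gradient Methods via Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove generalization bounds for deep ReLU networks trained by unmodified GD or SGD that do not depend on the width. Consider a network with $L$ hidden layers of width $N$ and standard Gaussian initialization. With high probability, every network whose layers lie within relative Frobenius distance $R$ of their initial values has test error at most twice its training margin error plus $\widetilde O(L^{13}R^4\Gamma^{10}/n)$. Here $n$ is the sample size and $\Gamma$ is the product of the spectral norms divided by the margin. Neither the width nor the input dimension appears, even in a logarithm. For GD and SGD at fixed depth, the resulting bound is polynomial in the length of the trajectory. It needs no injected noise, rounding or smoothness, allows arbitrary learning rates, and holds in the feature-learning regime, where earlier norm-based bounds grow at least linearly in $N$. We also show that the randomness of the initialization is necessary. Around a certain deterministic initialization with two hidden layers, rank-one perturbations of bounded norm shatter $N^{1-\zeta}$ points with margin $1/\mathrm{polylog}(N)$, for any fixed $\zeta>0$. The upper bound uses a data-dependent discrete prior supported on narrow networks, and the lower bound uses Reed–Muller codes.

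## 1 Introduction

A classifier $f_w$ is trained on a sample $S$ of $n$ independent draws from a distribution $\mathcal D$ and is judged by its test error $\mathcal R(w,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}[yf_w(x)\le 0]$. A generalization bound compares this error with a training quantity. We use $\mathcal R_\mu(w,S)$, the fraction of training points with $yf_w(x)\le\mu$.

Widening a neural network usually does not hurt its test error, although the number of parameters soon exceeds $n$. One would therefore like a bound that is controlled by the amount of training and is insensitive to the size of the model.

Luo, Luo and Li (2022) obtained trajectory-based bounds for gradient methods that either add Gaussian noise or round their updates relative to a prior subset of the data. They left the case of vanilla GD and SGD open. Some structure is needed for that case, because GD can overfit in high dimension even on convex Lipschitz losses (Amir et al., 2021).

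We settle the case of fully connected ReLU networks of fixed depth, at the level of polynomial sample complexity. The structure we use is the random initialization, which is already part of ordinary training.

### 1.1 Prior work

**Trajectory-based bounds.** For smooth nonconvex losses, the stability argument of Hardt et al. (2016) loses a factor exponential in the sum of the learning rates. Injected noise removes this loss (Mou et al., 2018; Negrea et al., 2019; Li et al., 2020), and for the Langevin diffusion the dependence on time can be removed altogether (Harel et al., 2025). These bounds diverge as the noise vanishes. The bounds for floored GD likewise diverge as the precision level tends to zero.

**Distance from initialization.** Nagarajan and Kolter (2019) observed that the Euclidean distance traveled by SGD does not grow with the width. They proved a width-free capacity bound for linear networks, and asked whether this distance suffices to explain generalization.

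Known bounds for deep nonlinear networks do not answer their question. With its prior centered at the initialization, the bound of Neyshabur et al. (2018) multiplies the squared distance by $N$. The $(2,1)$-norms of Bartlett et al. (2017) contain the same factor when the update is spread over the neurons. The bounds of Golowich et al. (2018) use Frobenius norms of the weights themselves, which are of order $\sqrt N$ at initialization.

For one hidden layer, Magen and Shamir (2023) obtained a width-free bound for smooth activations. Daniely and Granot (2024) obtained logarithmic dependence on the width for Lipschitz activations. To our knowledge, no comparable result was available for two or more hidden ReLU layers.

### 1.2 Our contributions

**Networks near a Gaussian initialization.** Let $G_l$ be the initial value of the weight matrix $W_l$, and let $a$ be the output vector. Theorem 5.1 shows that, with high probability, all networks with $\|W_l\|\le s_l$, $\|W_l-G_l\|_F\le Rs_l$ and $\|a\|\le s_{L+1}$ satisfy

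$$\mathcal R(w,\mathcal D)\le(1+\eta)\,\mathcal R_\mu(w,S)+\widetilde O\!\left(\frac{L^{13}R^4\Gamma^{10}}{\eta n}\right),\qquad \Gamma=\max\Big\{1,\frac{s_1\cdots s_{L+1}}{\mu}\Big\}.$$

**GD and SGD.** For learning rates $\gamma_t$ and (mini-batch) gradients $\mathbf g_t$, the same bound holds at all times simultaneously (Theorem 5.2), with $R=1$ and

$$\Gamma=\frac1\mu\Big(5+\sum_{t=1}^T\gamma_t\|\mathbf g_t\|\Big)^{L+1}.$$

We make three remarks.

1. The bound concerns the network that the algorithm returns. The weights are not perturbed, rounded or compressed.
2. No relation between $N$ and $n$ is assumed. The hidden representations may move by a constant fraction of their norm, so the network need not be close to its linearization.
3. The result has limits. We do not claim that the exponents are optimal, and the product of spectral norms is exponential in the depth. The bound does not compete numerically with the certificates of Luo et al. (2022), and we report no experiments.

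**Why must the initialization be random?** The bounds of Bartlett et al. and Neyshabur et al. hold around any fixed reference matrices. Theorem 6.1 shows that at this level of generality their factor $N$ is essentially unavoidable. It cannot be lowered to $N^{1-\zeta}$, even at the price of an arbitrary polynomial in $\Gamma$. In particular, the one-hidden-layer theorem of Daniely and Granot (2024) does not extend to two hidden layers.

**Idea of the proof.** Up to accuracy $\varepsilon$, the displacement of the weights is described by about $NR^2/\varepsilon^2$ bits. Earlier proofs charge these bits to the sample. We charge them to the initialization.

Fix a displacement, and suppose that the forward passes of a few inputs have been revealed. The forward pass of another input is then predictable from a low-dimensional state, except with probability $e^{-\Omega(N\varepsilon^2)}$. Whenever the prediction fails, we reveal that input too. The factor $N$ in this probability cancels the factor $N$ in the description length. Consequently no displacement can cause more than about $R^2/\varepsilon^4$ failures, even one chosen after seeing the initialization. Once the failures stop, a narrow network reproduces the wide one on all the given inputs.

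## 2 Other Related Work

**Noise-free algorithms.** Clerico et al. (2025) use random initialization in a PAC-Bayesian bound for deterministic GD. Their change of variables requires smoothness and small steps. Neu et al. (2021) and Peng et al. (2026) analyze SGD through auxiliary noise and pay a sensitivity term. Lemire Paquin et al. (2026) derandomize PAC-Bayesian bounds using smoothness, and Ma et al. (2026) study SGD on homogeneous networks.

**Wide networks.** Bounds based on the neural tangent kernel, such as that of Cao and Gu (2019), are width-free but require the relative movement of the weights to vanish. With learning rates independent of $N$, our normalization is the feature-learning scaling of Yang and Hu (2021). Daniely and Granot (2019) give sharp bounds for deep networks with smooth activations in a different scaling, where the sample complexity is linear in $N$.

**Techniques.** Building a prior from a subset of the data follows Negrea et al. (2019) and Luo et al. (2022). Selecting the subset through successive failures is a device from sample compression (Floyd and Warmuth, 1995). Conditioning a Gaussian matrix on its past products comes from Bolthausen (2014) and Bayati and Montanari (2011).

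Arora et al. (2018) use low-rank truncation for generalization. Our row sampling is that of Rudelson (1999); see Hsu et al. (2021) for related sparsifications of networks. Briët et al. (2012) used locally decodable codes to obtain counterexamples in Banach space geometry, and Section 6 is in the same spirit.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant whose value may change. Inputs lie in the unit ball of $\mathbb R^d$, and labels lie in $\{\pm1\}$.

Let $\sigma(t)=\max(t,0)$ act coordinatewise. For $w=(W_1,\dots,W_L,a)$, with $W_1\in\mathbb R^{N\times d}$, $W_2,\dots,W_L\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$, set

$$h_0(x)=x,\qquad h_l(x)=\sigma(W_lh_{l-1}(x)),\qquad f_w(x)=\langle a,h_L(x)\rangle .$$

The *standard initialization* consists of matrices $G_1,\dots,G_L$ with independent $\mathcal N(0,2/N)$ entries, independent of $S$.

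**States.** For a matrix $U$ with $K-1$ columns, define

$$q_U(h)=\big(U^\top h,\ \|h-UU^\top h\|\big)\in\mathbb R^K .$$

Call $U$ a *frame* if its nonzero columns are orthonormal. For a frame, $q_U(h)$ records the projection of $h$ onto the span of $U$ and the length of the remainder. In that case $q_U$ is $1$-Lipschitz and $\|q_U(h)\|=\|h\|$.

**Nets.** A ball of radius $b$ in a $p$-dimensional normed space contains a $t$-net of size at most $(1+2b/t)^p$.

**Concentration inequalities.** If $F$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le b^2$ and $\Pr[F>\mathbb EF+t]\le e^{-t^2/(2b^2)}$ (Boucheron et al., 2013).

**Lemma 3.1.** *Let $U\in\mathbb R^{N\times(K-1)}$ be a frame, $v\in\mathbb R^N$ and $\rho\ge0$. Let $g\sim\mathcal N(0,\nu^2I_N/N)$ with $\nu\le1$, and put $X=q_U(\sigma(v+\rho g))$. If $N\ge4K/\varepsilon^2$, then*

$$\Pr\big[\|X-\mathbb EX\|>\varepsilon\rho\big]\le e^{-N\varepsilon^2/8}.$$

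*Proof.* The case $\rho=0$ is trivial. Otherwise $X$ is a $(\rho/\sqrt N)$-Lipschitz function of a standard Gaussian vector. The variance bound, applied to each coordinate, gives $\mathbb E\|X-\mathbb EX\|\le\rho\sqrt{K/N}\le\varepsilon\rho/2$. Apply the tail bound to $\|X-\mathbb EX\|$ with $t=\varepsilon\rho/2$. ∎

The next lemma is a standard consequence of the matrix Bernstein inequality (Tropp, 2012).

**Lemma 3.2.** *Let $X_1,\dots,X_m$ be i.i.d. positive semidefinite $K\times K$ matrices with $\|X_1\|\le b$ and $\|\mathbb EX_1\|\le v$. Then, for $t>0$,*

$$\Pr\Big[\Big\|\frac1m\sum_jX_j-\mathbb EX_1\Big\|\ge t\Big]\le2K\exp\Big(-\frac{mt^2}{2b(v+t)}\Big).$$

## 4 Data-Dependent Discrete Prior

In this section all layers are rescaled to have norm at most one. Let $G_1,\dots,G_L$ be independent, where $G_l$ has independent $\mathcal N(0,\nu_l^2/N)$ entries and $\nu_l\le1$. For $R\ge1$, define

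$$\mathcal W_G(R)=\big\{w:\ \|a\|\le1,\ \|W_l\|\le1\text{ and }\|W_l-G_l\|_F\le R\text{ for all }l\big\}.$$

Our prior is the uniform distribution on the set $\mathcal C$ of the following theorem.

**Theorem 4.1.** *Fix inputs $x_1,\dots,x_n$, and let $\alpha\in(0,1]$ and $\delta\in(0,1)$. For all $N$ and $d$, with probability at least $1-\delta$ over $G$, there is a set $\mathcal C\subset\mathbb R^n$ with*

$$\ln|\mathcal C|\le C\,\frac{L^{13}R^4}{\alpha^{10}}\,\ln^4\frac{2nLR}{\alpha\delta}$$

*such that every $w\in\mathcal W_G(R)$ has some $c\in\mathcal C$ with $\max_i|f_w(x_i)-c_i|\le\alpha$.*

Throughout the proof we use

$$\varepsilon=\frac{\alpha}{20L},\quad\lambda=\ln\frac{5(n+1)LR}{\varepsilon\delta},\quad r=\Big\lceil\frac{R^2}{\varepsilon^2}\Big\rceil,\quad k=\Big\lceil\frac{64rL\lambda}{\varepsilon^2}\Big\rceil,\quad K=r+k.$$

Note that $K\le CR^2L\lambda/\varepsilon^4$ and $\ln K\le C\lambda$. Also $(1+2\varepsilon)^L-1\le4L\varepsilon$.

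**Discretizing the displacement.** A *code* $\theta$ consists of matrices $\hat\Delta_1,\dots,\hat\Delta_L$ of Frobenius norm at most $R$, a vector $\hat a$ of norm at most one, and subspaces $E_0,\dots,E_L$ of dimension at most $r$. We require that:

- $\hat\Delta_l$ vanishes on $E_{l-1}^\perp$;
- $\hat a\in E_L$;
- $E_0$ is spanned by a list of at most $r$ of the inputs.

Given $\theta$ and $G$, put $\hat W_l=G_l+\hat\Delta_l$. Let $\hat h_l$ and $\hat f$ be the hidden layers and the output of $(\hat W_1,\dots,\hat W_L,\hat a)$.

**Lemma 4.2.** *There is a set $\Theta$ of codes, not depending on $G$, with $\ln|\Theta|\le3NrL\lambda$ and the following property. For every $G$ and every $w\in\mathcal W_G(R)$, some $\theta\in\Theta$ satisfies*

$$\|\hat W_l\|\le1+2\varepsilon\ \ (l\ge2),\qquad\|\hat h_l(x_i)\|\le2\ \ (\text{all }i,l),\qquad|\hat f(x_i)-f_w(x_i)|\le5L\varepsilon\ \ (\text{all }i).$$

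The proof is a low-rank truncation and appears in Appendix B. By itself, this lemma gives a cover whose logarithmic size is linear in $N$.

**Selecting the prior subset.** Fix a code $\theta$ and a list $J$ of fewer than $k$ indices. Define

$$V_l(J)=E_l+\operatorname{span}\{\hat h_l(x_j):j\in J\},\qquad0\le l\le L.$$

It is important that the same list is used in every layer. Each $V_l(J)$ has dimension at most $K-1$. Let $U_l$ be a frame for it, obtained by Gram–Schmidt and padding with zero columns. In particular, $U_0$ is determined by a list of at most $K$ input indices.

The *state* of input $i$ at layer $l$ is $z_l(i)=q_{U_l}(\hat h_l(x_i))$. Denote its last coordinate by $\rho_l(i)$. We predict each state from the preceding one using

$$\Psi_l(u,\rho)=\mathbb E_g\,q_{U_l}\big(\sigma(\hat W_lU_{l-1}u+\rho g)\big),\qquad g\sim\mathcal N(0,\nu_l^2I_N/N),$$

where the expectation is over an independent $g$ only. Call a pair $(i,l)$ a *failure for $(\theta,J)$* if

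$$\|z_l(i)-\Psi_l(z_{l-1}(i))\|>\varepsilon\rho_{l-1}(i).$$

The following lemma removes the width.

**Lemma 4.3.** *Suppose $N\ge4K/\varepsilon^2$. With probability at least $1-\delta$ over $G$, every $\theta\in\Theta$ has a list $J$ of fewer than $k$ indices for which there are no failures.*

*Proof.* Suppose that $\theta$ has no such list. Start from the empty list and repeatedly append the index of a failure. This produces pairs $(i_1,l_1),\dots,(i_k,l_k)$ such that $(i_t,l_t)$ is a failure for $(\theta,J_t)$, where $J_t=(i_1,\dots,i_{t-1})$.

Now fix a code and a sequence of $k$ pairs in advance. Let $\mathcal A_t$ be the event that $(i_t,l_t)$ is a failure for $(\theta,J_t)$. This event depends only on $G_1,\dots,G_{l_t}$. Put $p=e^{-N\varepsilon^2/8}$. We claim that

$$\Pr[\mathcal A_1\cap\dots\cap\mathcal A_k]\le p^k.\tag{1}$$

Fix a layer $l$ and condition on $G_1,\dots,G_{l-1}$. The vectors $\hat h_{l-1}(x_i)$ are then deterministic, and so are the nested subspaces $V_{l-1}(J_t)$. Let $\mathcal F_t$ be the $\sigma$-field generated by the restriction of $G_l$ to $V_{l-1}(J_t)$.

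For $j\in J_t$ we have $\hat h_{l-1}(x_j)\in V_{l-1}(J_t)$, so $\hat h_l(x_j)$ is $\mathcal F_t$-measurable. Hence the frame of $V_l(J_t)$ is $\mathcal F_t$-measurable. So is every event $\mathcal A_{t'}$ with $t'<t$ and $l_{t'}=l$.

Suppose $l_t=l$. Write $\hat h_{l-1}(x_{i_t})=v+v'$ with $v\in V_{l-1}(J_t)$ and $v'\perp V_{l-1}(J_t)$. Since $v'\perp E_{l-1}$, we have $\hat\Delta_lv'=0$, and therefore

$$\hat h_l(x_{i_t})=\sigma(\hat W_lv+G_lv').$$

The vector $\hat W_lv$ is $\mathcal F_t$-measurable. The vector $G_lv'$ is independent of $\mathcal F_t$ and has the law of $\|v'\|g$. Thus, for the list $J_t$, the conditional mean of $z_l(i_t)$ is $\Psi_l(z_{l-1}(i_t))$. Lemma 3.1 gives $\Pr[\mathcal A_t\mid\mathcal F_t]\le p$. Multiplying these bounds,

$$\Pr\Big[\bigcap_{t:\,l_t=l}\mathcal A_t\ \Big|\ G_1,\dots,G_{l-1}\Big]\le p^{|\{t:\,l_t=l\}|}.$$

Integrating out $G_L,G_{L-1},\dots,G_1$ in this order proves (1).

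There are at most $(nL)^k\le e^{k\lambda}$ sequences of pairs, and $N\varepsilon^2\ge4K\ge16\lambda$. By a union bound over codes and sequences, the lemma's conclusion fails with probability at most

$$\exp\Big(3NrL\lambda+k\lambda-\frac{kN\varepsilon^2}{8}\Big)\le\exp\Big(3NrL\lambda-\frac{kN\varepsilon^2}{16}\Big)\le e^{-NrL\lambda}\le\delta.\qquad∎$$

**Narrowing the layers.** The maps $\Psi_l$ act on $\mathbb R^K$, but their definitions still involve $N$ neurons. For matrices $A$ and $B$ with the same number of rows and with $K$ and $K-1$ columns respectively, put

$$T_{A,B}(z)=q_B(\sigma(Az)).$$

**Lemma 4.4.** *There is a family $\mathcal T$ of maps from $\mathbb R^K$ to $\mathbb R^{K-1}\times[0,\infty)$, not depending on $N$, with $\ln|\mathcal T|\le CK^2\lambda^2/\varepsilon^2$ and the following property. Let $U\in\mathbb R^{N\times(K-1)}$ be a frame and let $\|A\|_F^2\le16K$. Let $z_1,\dots,z_n$ satisfy $\|z_i\|\le3$ and $\|\sigma(Az_i)\|\le3$. Then some $T\in\mathcal T$ satisfies $\|T(z_i)-T_{A,U}(z_i)\|\le2\varepsilon$ for all $i$.*

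The proof samples neurons and rounds their weights. It appears in Appendix B.

*Proof of Theorem 4.1.* If $N<4K/\varepsilon^2$, take the output vectors of the codes in Lemma 4.2. They approximate within $5L\varepsilon\le\alpha$, and $\ln|\Theta|\le12KrL\lambda/\varepsilon^2\le K^2$. This is within the claimed bound.

Assume now that $N\ge4K/\varepsilon^2$ and that the event of Lemma 4.3 holds. Given $w\in\mathcal W_G(R)$, take its code from Lemma 4.2 and a list $J$ without failures. Since all states have norm at most $2$,

$$\|z_l(i)-\Psi_l(z_{l-1}(i))\|\le2\varepsilon\qquad\text{for all }i,l.\tag{2}$$

For $l\ge2$ the map $\Psi_l$ is $(1+2\varepsilon)$-Lipschitz. Indeed, Jensen's inequality and $\mathbb Eg=0$ give

$$\|\Psi_l(u,\rho)-\Psi_l(u',\rho')\|^2\le\|\hat W_lU_{l-1}(u-u')\|^2+\nu_l^2(\rho-\rho')^2.\tag{3}$$

We construct $T_1,\dots,T_L\in\mathcal T$ one at a time. Set $\tilde z_0(i)=z_0(i)$ and $\tilde z_l(i)=T_l(\tilde z_{l-1}(i))$, and let $e_l=\max_i\|\tilde z_l(i)-z_l(i)\|$. We will maintain

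$$e_l\le(1+2\varepsilon)e_{l-1}+7\varepsilon.\tag{4}$$

Since $e_0=0$, the right side of (4) is then at most $\frac72((1+2\varepsilon)^l-1)\le14L\varepsilon<1$.

Suppose that $T_1,\dots,T_{l-1}$ have been chosen, so that $\|\tilde z_{l-1}(i)\|\le3$. Draw $\xi\sim\mathcal N(0,\nu_l^2I_N/N)$ and put $A=[\hat W_lU_{l-1},\ \xi]$. By Lemma 3.1 and Markov's inequality, the conditions

$$\|\xi\|\le2,\qquad\|T_{A,U_l}(\tilde z_{l-1}(i))-\Psi_l(\tilde z_{l-1}(i))\|\le3\varepsilon\quad\text{for all }i$$

fail with probability at most $1/4+ne^{-2\lambda}<1$. Fix a $\xi$ that satisfies them. Together with (2) and (3), this gives

$$\|T_{A,U_l}(\tilde z_{l-1}(i))-z_l(i)\|\le(1+2\varepsilon)e_{l-1}+5\varepsilon<1.$$

For $l=1$ no Lipschitz bound is needed, because $e_0=0$.

Since $q_{U_l}$ preserves norms, it follows that $\|\sigma(A\tilde z_{l-1}(i))\|\le3$. Moreover $\|\hat W_l-W_l\|_F\le2R$ and $R^2\le K$, so

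$$\|A\|_F^2\le(\sqrt K+2R)^2+4\le16K.$$

Lemma 4.4 now supplies a map $T_l$ for which (4) holds.

It remains to treat the output. Since $\hat a\in V_L(J)$, we have $\hat f(x_i)=\langle b,z_L(i)\rangle$, where $b=(U_L^\top\hat a,0)$ has norm at most one. Round the entries of $b$ toward zero to multiples of $\varepsilon/(3\sqrt K)$, obtaining $\tilde b$. Put $c_i=\langle\tilde b,\tilde z_L(i)\rangle$. Then

$$|f_w(x_i)-c_i|\le5L\varepsilon+14L\varepsilon+\varepsilon\le\alpha.$$

The vector $c$ is determined by the indices defining $U_0$, the maps $T_1,\dots,T_L$, and $\tilde b$. Let $\mathcal C$ consist of all vectors obtained in this way. Then

$$\ln|\mathcal C|\le K\ln(n+1)+L\ln|\mathcal T|+CK\lambda\le\frac{CLK^2\lambda^2}{\varepsilon^2}\le\frac{CL^3R^4\lambda^4}{\varepsilon^{10}}.$$

Substituting $\varepsilon=\alpha/(20L)$ finishes the proof. ∎

**Remark 4.5.** By Massart's lemma, the empirical Rademacher complexity of $\mathcal W_G(R)$ is at most $\alpha+2\sqrt{2\ln|\mathcal C|/n}$. Optimizing over $\alpha$ gives $\widetilde O\big((L^{13}R^4/n)^{1/12}\big)$ with high probability. Thus distance from a Gaussian initialization controls capacity at every width, also for bounded Lipschitz regression losses.

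## 5 GD and SGD

We first convert the cover into a bound on the test error. The conversion is a symmetrization argument in the style of Bartlett (1998) and is given in Appendix C.

**Theorem 5.1.** *Let $G$ be the standard initialization. Fix $s_1,\dots,s_L\ge\sqrt2$, $s_{L+1}>0$, $R\ge1$, $\mu>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$. Put $\Gamma=\max\{1,s_1\cdots s_{L+1}/\mu\}$. For all $N$, $d$ and $\mathcal D$, with probability at least $1-\delta$ over $G$ and $S\sim\mathcal D^n$, every $w$ with*

$$\|a\|\le s_{L+1},\qquad\|W_l\|\le s_l,\qquad\|W_l-G_l\|_F\le Rs_l\quad(1\le l\le L)$$

*satisfies*

$$\mathcal R(w,\mathcal D)\le(1+\eta)\mathcal R_\mu(w,S)+\frac{CL^{13}R^4\Gamma^{10}}{\eta n}\ln^4\frac{2nLR\Gamma}{\delta}.$$

**The algorithms.** Let $w_0=(G_1,\dots,G_L,a_0)$, where $a_0$ also has independent $\mathcal N(0,2/N)$ entries. With $w_{-1}=w_0$ and momentum $\beta\in[0,1)$, consider

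$$w_t=w_{t-1}+\beta(w_{t-1}-w_{t-2})-\gamma_t\mathbf g_t.\tag{GD/SGD}$$

Here $\gamma_t\ge0$, and $\mathbf g_t$ is the backpropagated gradient of any training loss on $S$ or on a mini-batch. The learning rates and batches may be chosen adaptively.

**Theorem 5.2.** *Fix $\mu,\eta\in(0,1]$ and $\delta\in(0,1)$, and suppose $N\ge\max\{d,\ 4\ln(2(L+1)/\delta)\}$. With probability at least $1-\delta$ over $w_0$ and $S$, every run of (GD/SGD) satisfies, for all $T$,*

$$\mathcal R(w_T,\mathcal D)\le(1+\eta)\mathcal R_\mu(w_T,S)+\frac{CL^{13}\Gamma_T^{10}}{\eta n}\ln^4\frac{2nL\Gamma_T}{\delta},$$

*where*

$$\Gamma_T=\frac{(5+D_T)^{L+1}}{\mu},\qquad D_T=\|w_T-w_0\|\le\frac1{1-\beta}\sum_{t=1}^T\gamma_t\|\mathbf g_t\|.$$

*Proof.* A standard Gaussian matrix with at most $N$ rows and columns has norm greater than $2\sqrt N+t$ with probability at most $e^{-t^2/2}$ (Vershynin, 2012). Take $t=0.8\sqrt N$. Then all $G_l$ and $a_0$ have norm at most $4$, except with probability $(L+1)e^{-N/4}\le\delta/2$.

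For each integer $j\ge1$, apply Theorem 5.1 with all $s_l=4+j$, with $R=1$, and with failure probability $\delta/(2j(j+1))$. These probabilities sum to $\delta/2$. The iterate $w_T$ belongs to the class indexed by $j=\lfloor D_T\rfloor+1$. For this index $(4+j)^{L+1}/\mu\le\Gamma_T$ and $j(j+1)\le\Gamma_T$, which gives the stated bound.

The bound on $D_T$ follows from $w_T-w_0=-\sum_t(1+\beta+\dots+\beta^{T-t})\gamma_t\mathbf g_t$. ∎

**Remark 5.3.** Let $\beta=0$ and $\tau=\sum_{t\le T}\gamma_t$. By Cauchy–Schwarz, $D_T^2\le\tau\sum_t\gamma_t\|\mathbf g_t\|^2$. At fixed depth and margin, the complexity term is therefore polynomial in $\tau$ whenever the gradient norms or the sum $\sum_t\gamma_t\|\mathbf g_t\|^2$ stay bounded. It then tends to zero for training times up to $n^{\Omega(1/L)}$, uniformly in the width.

The distance $D_T$ does not hide a dependence on $N$. For a $1$-Lipschitz loss, on the event above, $\|\mathbf g_t\|\le\sqrt{L+1}\,(4+D_{t-1})^L$. Hence $D_T$ is bounded in terms of $L$ and the learning rates alone.

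## 6 Deterministic Initialization

We now replace the Gaussian matrices by fixed matrices of bounded norm. The conclusion of Theorem 5.1 then fails, even if only a rank-one change of the first layer is allowed.

**Theorem 6.1.** *For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $N$. There are $d\le N$, weights $(M_1,M_2,a)$ each of norm at most one, and $n_0\ge N^{1-\zeta}$ inputs $x_i$ in the unit ball with this property: for every $y\in\{\pm1\}^{n_0}$, there is a matrix $\Delta$ of rank at most one with $\|\Delta\|_F\le1$, $\|M_1+\Delta\|\le1$ and*

$$y_i\,f_{(M_1+\Delta,\,M_2,\,a)}(x_i)>(\ln N)^{-c}\qquad\text{for all }i.$$

The perturbation stores the Fourier transform of a Reed–Muller codeword. The input masks the frequencies in the first hidden layer, which has the effect of summing the codeword along parallel lines. The second hidden layer reduces these sums modulo a prime. Every line returns the same message bit, so that bit reaches the output with a large margin. The details are in Appendix D.

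To see the consequence, let $\mathcal D$ be uniform on the points $(x_i,+1)$, let $n=\lfloor n_0/2\rfloor$, and let $\mu=(\ln N)^{-c}$. For every sample, some network in the class has $\mathcal R_\mu(w,S)=0$ and $\mathcal R(w,\mathcal D)\ge1/2$. Since $\zeta$ is arbitrary, a bound that holds around all reference matrices cannot have complexity term $N^{b}\,\mathrm{poly}(\Gamma,R,\ln n)/n$ for any $b<1$.

## 7 Conclusion

Deep ReLU networks near a Gaussian initialization have polynomial sample complexity that is independent of their width. This gives trajectory-based bounds for GD and SGD with no change to either algorithm. The corresponding statement for arbitrary initializations is false by a nearly linear factor in the width.

Several questions remain. We do not know whether $R^4\Gamma^{10}$ can be reduced to $R^2\Gamma^2$. Numerically useful bounds would also require replacing the product of spectral norms by data-dependent quantities. Finally, convolutional and attention layers apply one random matrix many times to each input, and we have not treated them.

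## A Comparison with Existing Work

The table shows how the sample size required by each bound depends on $N$. The depth, margin, spectral norms and Frobenius distance from initialization are held fixed. Logarithmic factors are suppressed in the first three rows.

| Reference | Hidden layers | Initialization | Dependence on $N$ |
|---|---|---|---|
| Golowich et al. (2018) | $L$ | evaluated at Gaussian | at least $N^{L-1}$ |
| Bartlett et al. (2017) | $L$ | arbitrary | $N$ in the worst case |
| Neyshabur et al. (2018) | $L$ | arbitrary | $N$ |
| Magen and Shamir (2023) | 1, smooth activation | arbitrary | none |
| Daniely and Granot (2024) | 1 | arbitrary | $\mathrm{polylog}\,N$ |
| **Theorem 5.1** | $L$ | Gaussian | **none** |
| **Theorem 6.1** (lower bound, margin $1/\mathrm{polylog}\,N$) | 2 | worst case | $N^{1-\zeta}$ |

## B Omitted Proofs in Section 4

*Proof of Lemma 4.2.* Choose three nets:

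- an $(\varepsilon/2)$-net, in Frobenius norm, of $\{A\in\mathbb R^{N\times r}:\|A\|_F\le R\}$;
- an $\varepsilon/(2R)$-net, in spectral norm, of $\{B\in\mathbb R^{N\times r}:\|B\|\le1\}$;
- an $\varepsilon$-net of the unit ball of $\mathbb R^N$.

Each has at most $(5R/\varepsilon)^{Nr}$ elements. Given $G$ and $w$, write $\Delta_l=W_l-G_l$.

For $l\ge2$, at most $r$ singular values of $\Delta_l$ exceed $\varepsilon$. Truncating the singular value decomposition gives $A,B$ with $\|A\|_F\le R$, $\|B\|\le1$ and $\|\Delta_l-AB^\top\|\le\varepsilon$. Let $\hat A,\hat B$ be their net approximations. Put $\hat\Delta_l=\hat A\hat B^\top$, and let $E_{l-1}$ be the column span of $\hat B$. Then $\|\hat\Delta_l\|_F\le R$ and $\|\hat W_l-W_l\|\le2\varepsilon$.

For $l=1$, start with $E_0=\{0\}$, and let $\Pi$ denote the orthogonal projection onto the current $E_0$. While some input satisfies $\|\Delta_1(I-\Pi)x_i\|>\varepsilon$, add that input to $E_0$. Each step produces a new orthonormal direction $e$ with $\|\Delta_1e\|>\varepsilon$. Hence there are at most $r$ steps.

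Let $B\in\mathbb R^{d\times r}$ be the resulting frame, and let $\hat A$ be the net approximation of $\Delta_1B$. Put $\hat\Delta_1=\hat AB^\top$. Then $\|\hat\Delta_1\|_F\le R$, and $\|(\hat W_1-W_1)x_i\|\le2\varepsilon$ for all $i$. Finally, take $\hat a$ from the third net and let $E_L=\operatorname{span}\{\hat a\}$.

Let $\Theta$ consist of all codes that can be assembled in this form from net elements and an index list. It does not depend on $G$, and

$$|\Theta|\le(n+1)^r(5R/\varepsilon)^{2NrL}\le e^{3NrL\lambda}.$$

Since $\|h_l(x_i)\|\le1$, the errors $e_l=\max_i\|\hat h_l(x_i)-h_l(x_i)\|$ satisfy $e_1\le2\varepsilon$ and $e_l\le(1+2\varepsilon)e_{l-1}+2\varepsilon$. Thus $e_l\le(1+2\varepsilon)^l-1\le4L\varepsilon$. It follows that $\|\hat h_l(x_i)\|\le2$ and $|\hat f(x_i)-f_w(x_i)|\le e_L+\varepsilon\le5L\varepsilon$. ∎

*Proof of Lemma 4.4.* Let $m=\lceil C_0K\lambda/\varepsilon^2\rceil$ for a sufficiently large absolute constant $C_0$, and let $\kappa=\varepsilon/(306K\sqrt{mK})$. Define $\mathcal T$ to be the set of maps $T_{A',B'}$ for which $A'$ and $B'$ have $m$ rows, entries in $\kappa\mathbb Z$, and Frobenius norms at most $\sqrt{17K}$. Then

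$$\ln|\mathcal T|\le2mK\ln\big(1+2\sqrt{17K}/\kappa\big)\le CK^2\lambda^2/\varepsilon^2.$$

*Sampling.* Write $A_j$ and $U_j$ for the rows of $A$ and $U$. Put $\pi_j=\|A_j\|^2+\|U_j\|^2$ and $Z=\sum_j\pi_j\le17K$. The case $Z=0$ is trivial.

Let $\Omega\in\mathbb R^{m\times N}$ have independent rows. With probability $\pi_j/Z$, a row is the $j$-th coordinate vector multiplied by $\sqrt{Z/(m\pi_j)}$. For every outcome,

$$\|\Omega A\|_F^2+\|\Omega U\|_F^2=Z,\qquad\sigma(\Omega Az)=\Omega\,\sigma(Az).$$

Fix $i$, and put $h=\sigma(Az_i)$, $u=U^\top h$, $\psi=h-Uu$ and $\rho=\|\psi\|$. Thus $T_{A,U}(z_i)=(u,\rho)$. We have $|\psi_j|\le3\|A_j\|+3\|U_j\|$, so $\psi_j^2\le18\pi_j$. The matrix $M=[U,\psi]$ therefore has squared row norms at most $19\pi_j$. Also $\|M^\top M\|\le9$, because $U^\top\psi=0$.

The matrix $M^\top\Omega^\top\Omega M$ is an average of $m$ independent positive semidefinite matrices, each with mean $M^\top M$ and norm at most $19Z$. Similarly, $\|\Omega\psi\|^2$ is an average of variables in $[0,18Z]$ with mean $\rho^2$. Put $t=\varepsilon/12$. By Lemma 3.2, the inequalities

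$$\|M^\top\Omega^\top\Omega M-M^\top M\|\le t,\qquad\big|\|\Omega\psi\|^2-\rho^2\big|\le t(\rho+t)\tag{5}$$

fail with probability at most $4K\exp(-mt^2/(CK))$. For the second inequality we used $\rho^2+t(\rho+t)\le(\rho+t)^2$. Since $\ln(nK)\le C\lambda$, a large enough $C_0$ ensures that some $\Omega$ satisfies (5) for all $i$. Fix such an $\Omega$.

Write $T_{\Omega A,\Omega U}(z_i)=(\tilde u,\tilde\rho)$. The vector $\tilde u-u$ is the first block of $(M^\top\Omega^\top\Omega M-M^\top M)(u,1)$, so $\|\tilde u-u\|\le4t$. From (5) we also get $\|\Omega U\|\le\sqrt2$ and $|\,\|\Omega\psi\|-\rho\,|\le2t$. Since

$$\tilde\rho=\|\Omega\psi+\Omega U(u-\tilde u)\|,$$

we have $|\tilde\rho-\rho|\le8t$. The total sampling error is at most $12t=\varepsilon$.

*Rounding.* Round the entries of $\Omega A$ and $\Omega U$ toward zero to multiples of $\kappa$. The Frobenius norms remain at most $b=\sqrt{17K}$, and each matrix moves by at most $s=\kappa\sqrt{mK}$ in that norm.

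For $\|z\|\le3$, the hidden vector $h'=\sigma(A'z)$ has norm at most $3b$ and moves by at most $3s$. The vectors $B'^\top h'$ and $B'B'^\top h'$ move by at most $6bs$ and $9b^2s$ respectively. The output therefore moves by at most $18b^2s=\varepsilon$. The rounded map belongs to $\mathcal T$. ∎

## C Omitted Proofs in Section 5

*Proof of Theorem 5.1.* Divide $W_l$ and $G_l$ by $s_l$, and divide $a$ by $s_{L+1}$. By homogeneity, the class becomes $\mathcal W_G(R)$ with $\nu_l^2=2/s_l^2\le1$. The margin becomes $\mu'=\mu/(s_1\cdots s_{L+1})\ge1/\Gamma$.

Let $H$ be the bound on $\ln|\mathcal C|$ in Theorem 4.1 for $2n$ inputs, accuracy $\alpha=1/(2\Gamma)$ and failure probability $\delta/4$. Put $t=3(H+\ln(4/\delta))/\eta$. It suffices to show that the event

$$\mathcal B=\big\{\exists w\in\mathcal W_G(R):\ n\mathcal R(w,\mathcal D)>(1+\eta)\,n\mathcal R_{\mu'}(w,S)+t+1\big\}$$

has probability at most $\delta$.

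Let $S'$ be an independent copy of $S$. A binomial variable with mean $np$ is at least $\lfloor np\rfloor$ with probability at least $1/2$. Applying this to a witness of $\mathcal B$ gives $\Pr[\mathcal B]\le2\Pr[\mathcal B']$, where

$$\mathcal B'=\big\{\exists w\in\mathcal W_G(R):\ n\mathcal R_0(w,S')>(1+\eta)\,n\mathcal R_{\mu'}(w,S)+t\big\}.$$

Generate $(S,S')$ by drawing $n$ pairs of points and then using independent fair coins to assign one point of each pair to $S$. Condition on $G$ and the pairs. Except on an event of probability $\delta/4$, Theorem 4.1 provides an $\alpha$-cover $\mathcal C$ on the $2n$ inputs with $|\mathcal C|\le e^H$. This cover does not depend on the coins.

For $c\in\mathcal C$, mark point $i$ if $y_ic_i\le\mu'/2$. If $c$ approximates $w$, every misclassified point is marked, and every marked point has margin at most $\mu'$. Hence $\mathcal B'$ implies that $\sum_{j=1}^nX_j>t$ for some $c\in\mathcal C$, where

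$$X_j=\mathbf 1[\text{the }j\text{-th point of }S'\text{ is marked}]-(1+\eta)\,\mathbf 1[\text{the }j\text{-th point of }S\text{ is marked}].$$

For fixed $c$ the $X_j$ are independent. Either $X_j\le0$, or $X_j$ is uniform on $\{1,-(1+\eta)\}$. In the second case, with $s=\eta/3$,

$$\mathbb Ee^{sX_j}=e^{-s\eta/2}\cosh\big(s(1+\eta/2)\big)\le e^{-s\eta/2+9s^2/8}\le1.$$

Markov's inequality and a union bound over $\mathcal C$ give $\Pr[\mathcal B']\le\delta/4+e^{H-\eta t/3}=\delta/2$. ∎

## D Omitted Proofs in Section 6

*Proof of Theorem 6.1.* The notation of this proof is local. Let $P$ be a prime, let $m\ge2$, and put $Q=P^m$. We index the coordinates of $\mathbb R^Q$ by $\mathbb F_P^m$.

**The code.** The homogeneous polynomials of degree $P-1$ in $m$ variables form a space of dimension $n_0=\binom{P+m-2}{m-1}$. Their monomials are linearly independent as functions on $\mathbb F_P^m$, because every individual degree is less than $P$. Hence there are points $u_1,\dots,u_{n_0}$ at which the values of such a polynomial can be prescribed freely. Given the labels $y$, choose such a polynomial $p$ with $p(u_i)=0$ if $y_i=1$ and $p(u_i)=1$ otherwise.

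As a polynomial in $t$, $p(z+tu)$ has degree at most $P-1$, and its coefficient of $t^{P-1}$ is $p(u)$. The sum $\sum_{t\in\mathbb F_P}t^j$ is $0$ for $0\le j<P-1$ and is $-1$ for $j=P-1$. This gives the usual line decoding identity (see Yekhanin, 2012):

$$\sum_{t\in\mathbb F_P}p(z+tu_i)=-p(u_i)\qquad\text{for every }z.\tag{6}$$

**A lift with a flat spectrum.** Let $H$ be the Hartley matrix,

$$H_{z,\omega}=Q^{-1/2}\Big(\cos\frac{2\pi\langle z,\omega\rangle}{P}+\sin\frac{2\pi\langle z,\omega\rangle}{P}\Big).$$

It is symmetric and orthogonal.

Represent $p(z)$ by $j\in\{0,\dots,P-1\}$. Independently for each $z$, let $\bar p(z)=j-P$ with probability $j/P$, and let $\bar p(z)=j$ otherwise. These variables have mean zero and lie in intervals of length $P$. Put $b=P\sqrt{\ln(2Q)}$. Hoeffding's inequality gives

$$\Pr[\|H\bar p\|_\infty>b]\le2Q\,e^{-2b^2/P^2}<1.$$

Fix an outcome with $\|H\bar p\|_\infty\le b$, and put $v=H\bar p/(b\sqrt Q)$. Then $\|v\|_\infty\le Q^{-1/2}$ and $\|v\|\le1$.

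**The first layer.** Define $\chi_i(\omega)=Q^{-1/2}\,\mathbf 1[\langle\omega,u_i\rangle\ne0]$. We use the inputs $(\chi_i,1)\in\mathbb R^{Q+1}$, which have norm at most $\sqrt2$, and normalize at the end. Let

$$W_1(\chi,t)=(tv-\chi,\ -tv-\chi,\ t).$$

This map has norm at most $\sqrt3$. The reference matrix is the same map with $v=0$. Their difference has rank at most one and Frobenius norm at most $\sqrt2$.

On input $i$, write the first hidden layer as $(h^+,h^-,1)$. Since $\|v\|_\infty\le Q^{-1/2}$, we have $h^+-h^-=D_iv$, where $D_i$ keeps exactly the coordinates with $\langle\omega,u_i\rangle=0$.

Averaging over shifts by multiples of $u_i$ fixes column $\omega$ of $H$ when $\langle\omega,u_i\rangle=0$ and annihilates it otherwise. So $HD_iH$ is this averaging operator, and

$$Pb\,\big(H(h^+-h^-)\big)_z=\frac{s_i(z)}{\sqrt Q},\qquad s_i(z):=\sum_{t\in\mathbb F_P}\bar p(z+tu_i).$$

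The number $s_i(z)$ is an integer of absolute value at most $P^2$. By (6), it is divisible by $P$ exactly when $y_i=1$.

**The second layer.** Define

$$\varphi(s)=2\sum_{j=-P}^{P}\big[\sigma(s-jP+1)-2\sigma(s-jP)+\sigma(s-jP-1)\big]-\sigma(1).$$

On integers with $|s|\le P^2$, this function equals $1$ at multiples of $P$ and $-1$ elsewhere. Write it as $\varphi(s)=\sum_{e=1}^E\beta_e\,\sigma(\kappa_es+\tau_e)$, where

$$E=6P+4\le8P,\qquad|\beta_e|\le4,\qquad\kappa_e\in\{0,1\},\qquad|\tau_e|\le2P^2.$$

Index the second hidden layer by pairs $(z,e)$, and set

$$\big(W_2(h^+,h^-,t)\big)_{z,e}=\kappa_ePb\,\big(H(h^+-h^-)\big)_z+\frac{\tau_et}{\sqrt Q},\qquad a_{z,e}=\frac{\beta_e}{\sqrt Q}.$$

Neither $W_2$ nor $a$ depends on $y$. The output on input $i$ is $Q^{-1}\sum_z\varphi(s_i(z))=y_i$. Since $b\ge P$, we have $\|W_2\|\le3Pb\sqrt E$ and $\|a\|\le4\sqrt E$.

**Normalization.** Pad the first hidden layer with zeros to width $N=EQ$. Divide the inputs by $\sqrt2$, the first layer and its reference by $2$, the second layer by $3Pb\sqrt E$, and the output vector by $4\sqrt E$. All the required norm bounds now hold, and the margin is

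$$\frac1{24\sqrt2\,PbE}\ge\frac1{272\,P^3\sqrt{\ln(2Q)}}.$$

Fix an integer $j\ge2/\zeta$, and choose a prime $P\in[m^j,2m^j]$. Then

$$n_0\ge(P/m)^{m-1}\ge P^{(1-1/j)(m-1)},\qquad N\le8P^{m+1}.$$

Thus $n_0\ge N^{1-\zeta}$ for all large $m$. Also $m\le\ln N$, so $P\le2(\ln N)^j$. The margin therefore exceeds $(\ln N)^{-3j-1}$ for all large $m$, which proves the theorem with $c=3j+1$. ∎
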